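# How far ahead can an exchangeable interaction network be predicted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the structure of a network is created by several interactions together: two senders write to the same receiver, or a call closes a triangle. We ask how well the number of such relations after $N$ interactions can be predicted from the first $n$, in a blip-free exchangeable interaction process. We prove a representation theorem: if each relation is certified by at most $k$ interactions, the expected count at Poisson time $t$ is an ordinary species discovery curve run on the clock $t^k$. For a wider class of *counts of order $k$*, we construct a predictor with relative mean squared error $m^{-\min\{1,2(n/N)^k\}}$ up to logarithmic factors. The effective size $m$ measures how little the count depends on any one interaction. We prove a matching lower bound for shared receivers, $k$-step reach and transitive ties, when $k\ge2$, $n/N$ is bounded away from one, and $N\ge m(\log m)^{k+5}$. In particular, suppose e-mails have one sender and boundedly many receivers, and fix $k\ge2$ and $0<\gamma<1$. The number of $k$-sets of senders with a common receiver is uniformly predictable, over the models in which its mean is at least $N^\gamma$, if and only if $N=o(n(\log n)^{1/k})$.

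## 1. Introduction

Networks of e-mails, phone-calls and scientific articles grow one interaction at a time. Edge exchangeable models [2, 3, 4] describe this growth, and so allow statements about interactions that have not yet been seen.

Dempsey, Oselio and Hero [1] extended this framework to interactions with internal roles. Their data analysis shows that relations among constituent elements matter. On the Enron data, the Hollywood model of [2] reproduces the number of receivers but not the way senders share them. On the arXiv data, the object of interest is the overlap between subjects.

This paper asks what exchangeability itself allows us to predict about such relations. For the number of vertices the answer is known: $n$ observations allow prediction to a horizon of order $n\log n$. That theory relies on the occurrences of one vertex forming a Poisson process. A relation such as "these two senders share a receiver" can arise through many overlapping sets of interactions, and has no evident counterpart of that process.

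We show that a counterpart exists however the sets overlap. Combined with complex analysis, it gives the minimax exponent for prediction and a hierarchy of horizons $n(\log n)^{1/k}$. Under the conditions of Corollary 6.1, for example, the number of overlapping pairs of senders can be predicted to order $n\sqrt{\log n}$ and no further.

### 1.1 Relevant prior work on prediction from interaction data

Good and Toulmin [5] predicted the number of species for $N\le2n$. Orlitsky, Suresh and Wu [6] established the $n\log n$ horizon; see also Valiant and Valiant [7]. Polyanskiy and Wu [8] found the minimax exponent $\min\{1,2n/N\}$, with error normalized by sample size. The closest work to ours is that of Eriksson [9], who sharpened their upper bound and extended it to set-valued observations of bounded size. This covers the number of vertices in an edge exchangeable network. Multiplicities and several populations are treated in [10] and [11]. In our terminology all of these counts have order one.

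For other network statistics, Naulet et al. [12] extrapolate the edge count of a graphex process under regular variation. Motifs counted *with multiplicity* can be estimated by inverse probability weighting; see Klusowski and Wu [13]. Such weighting does not apply when each relation is counted once.

The use of complex analysis for both bounds follows [8, 14], and our contour formula is of the classical Carleman type. Splitting a union of events by its first occurring member is the device of Karp and Luby [15]. To our knowledge, the representation theorem and the prediction results for $k\ge2$ are new.

### 1.2 Outline and main contributions

1. Section 2 defines counts and their order.
2. Theorem 3.1 represents any event certified by at most $k$ interactions as a mixture of events with *disjoint* certificates of size $k$.
3. Theorem 4.1 bounds the prediction risk of every count of order $k$ in terms of its effective size. Theorem 4.2 shows that the exponent is optimal for three families of counts, in the range stated in the abstract.
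4. Section 5 gives the predictors, including one that only evaluates the count on subsamples.
5. Corollary 6.1 determines the horizon for receiver sharing with e-mails of bounded size.

Proofs not given in the text are in the supplementary materials.

## 2. Structured interaction counts

As in [1], an interaction is an element of $\mathcal E=\operatorname{fin}(\mathcal P_1)\times\dots\times\operatorname{fin}(\mathcal P_q)$, where $\operatorname{fin}(\mathcal P)$ denotes the finite multisets of a countable population $\mathcal P$. For a sequence $y=(E_1,\dots,E_M)$ and $J\subset[M]$, write $y_J$ for the subsequence indexed by $J$.

**Definition 2.1 (Count).** Fix a countable set of *roots*. To each root $x$ attach a property of finite multisets of interactions that fails for the empty multiset and is preserved by adding interactions. Call $x$ *active* in $y$ if its property holds. The number $\Phi(y)$ of active roots is a *count* if it is always finite and is unchanged by relabeling the constituent elements.

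A *witness* for $x$ in $y$ is a minimal $J$ such that $x$ is active in $y_J$. The *load* of $y$ is
$$\Delta(y)=\max_i\#\{x: i\text{ belongs to a witness for }x\}.$$

**Definition 2.2 (Order and depth).** A *$k$-search* is an ordered list of subsets of $[M]$ of size at most $k$. Applied to $J\subset[M]$, it returns the first listed set contained in $J$, or reports failure. A count has *order $k$ and depth $d$* if, for each $y$ and $x$, some procedure decides for every $J$ whether $x$ is active in $y_J$ from the answers to at most $d$ adaptively chosen $k$-searches.

If all witnesses have size at most $k$, the count has order $k$ and depth one. In general witnesses have size at most $\ell:=kd$, because the union of the returned sets produces the same answers as $J$.

**Example 2.3 (E-mails).** Each e-mail has one sender and a multiset of receivers. The number of receivers of degree at least $j$ has order one and depth $j$. So does the number of receivers with at least $j$ distinct senders: search repeatedly for an e-mail from a sender not yet found. Differences of these counts are the degree and node-sharing statistics of [1].

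The *$k$-fold sharing count* is the number of $k$-sets of senders that have a common receiver. It has order $k$ and depth one.

**Example 2.4 (Scientific articles).** The number of pairs of subjects with a common author has order two and depth one. So does the number of pairs of authors with a common coauthor.

**Example 2.5 (Phone-calls).** The *$k$-step reach* is the number of ordered pairs joined by a directed walk of exactly $k$ calls. It has order $k$ and depth one. A pair $(v,v')$ is a *transitive tie* if $v\to v'$ and $v\to w\to v'$ for some third person $w$. Its witnesses have three calls, but the count has order two and depth two.

### 2.1 Exchangeable models and effective size

A *model* draws a random probability distribution $f$ on $\mathcal E$, and then draws $E_1,E_2,\dots$ independently from $f$. By the representation theorem of [1], every blip-free exchangeable structured interaction network arises this way. We observe $\mathbf Y_n$, the first $n$ interactions up to relabeling of constituent elements. Write $\Phi_j$ and $\Delta_j$ for the count and load of $(E_1,\dots,E_j)$. Write $X_t$ for the first $M$ interactions, where $M$ is an independent Poisson variable of mean $t$.

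A count that can be dominated by one unseen interaction cannot be predicted. The next definition quantifies this.

**Definition 2.6 (Effective size and risk).** Let $\mathcal M(N,m)$ be the class of models with
$$0<\mathbb E\Phi_N^2<\infty,\qquad m\,\mathbb E[\Delta_N\Phi_N]\le\mathbb E\Phi_N^2 .$$
The *risk* of a predictor $\widehat\Phi(\mathbf Y_n)$ is $\mathbb E(\widehat\Phi-\Phi_N)^2/\mathbb E\Phi_N^2$. The minimax risk over $\mathcal M(N,m)$ is denoted $\mathcal R(n,N,m)$.

For instance, if $\Delta_N\le D$ for a constant $D$, one can take $m=\mathbb E\Phi_N/D$. Since $\Phi_N\le N\Delta_N$, only $m\le N$ is possible.

## 3. Representation of growth curves

A *$u$-random subset* retains each element independently with probability $u$. Complex powers take their principal values.

**Theorem 3.1 (Representation theorem).**

(a) *Let $\mathcal A$ be a family of subsets of a finite set $I$, each of size at most $k$. Let the polynomial $Q(u)$ be the probability that a $u$-random subset of $I$ contains no member of $\mathcal A$. Then*
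$$Q\big((1-z)^{1/k}\big)=\sum_{j\ge0}c_jz^j\quad(|z|<1),\qquad\text{with all }c_j\ge0 .$$
*If $\emptyset\notin\mathcal A$, then $\sum_j c_j=1$. Thus $Q(u)=\mathbb E(1-u^k)^K$ on $[0,1]$ for some random nonnegative integer $K$.*

(b) *For every model and every count of order $k$ and depth one, there is a measure $\Lambda$ on $(0,\infty)$ such that*
$$\mathbb E\Phi(X_t)=\int\big(1-e^{-wt^k}\big)\,\Lambda(dw),\qquad t>0.$$

Part (a) says that, under subsampling, any overlapping system of witnesses survives with the same probability as a random number of disjoint $k$-sets. For $k=1$, part (b) is the classical occupancy formula [16].

**Remark 3.2 (The clock cannot be improved).** Give $k$ senders $\lfloor wn\rfloor$ potential common receivers, and give each sender–receiver pair probability $n^{-1-1/k}$. The probability that the senders share a receiver in $X_{nt}$ tends to $1-e^{-wt^k}$.

## 4. Statistical properties

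Throughout, put
$$s=\min\{1/2,\ (n/N)^k\},\qquad L=\log m .$$

**Theorem 4.1 (Upper bound).** *For every count of order $k$ and depth $d$, all $1\le n\le N$ and all $3\le m\le N$,*
$$\mathcal R(n,N,m)\le C\,(1+sL)^{8d+4}\,m^{-2s},$$
*where $C$ depends only on $k$ and $d$.*

**Theorem 4.2 (Lower bound).** *Let $k\ge2$ and $0<\theta<1$. Let $\Phi$ be the $k$-fold sharing count, the $k$-step reach, or, with $k=2$, the number of transitive ties. There are $c,m_0>0$, depending only on $k$ and $\theta$, such that*
$$\mathcal R(n,N,m)\ge c\,(1+sL)^{-10}\,m^{-2s}$$
*whenever $m\ge m_0$, $N\ge mL^{k+5}$ and $n\le\theta N$. The bound already holds over models with one sender and one receiver per interaction, $\Delta_N\le1$ and $\mathbb E\Phi_N\ge m$.*

Both bounds are functions of the single quantity $sL$. In the setting of Theorem 4.2, as $m\to\infty$, this has two consequences.

* For a fixed ratio $T=N/n$, the minimax risk is $m^{-\min\{1,\,2/T^k\}+o(1)}$. The parametric exponent persists exactly up to $T=2^{1/k}$.
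* The minimax risk tends to zero if and only if $N/n=o\big((\log m)^{1/k}\big)$.

For transitive ties the horizon is therefore $n\sqrt{\log m}$, although three calls are needed to form one.

## 5. Prediction algorithms

Define the *subsampling polynomial* of $y=(E_1,\dots,E_M)$ by
$$R_y(u)=\sum_{J\subset[M]}u^{|J|}(1-u)^{M-|J|}\,\Phi(y_J).$$
It does not depend on the labels of the constituent elements. Set
$$\rho=s(1-1/L)^k,\qquad t_0=N\rho^{1/k}\le n(1-1/L).$$
Both algorithms draw $M\sim\text{Poisson}(t_0)$, return zero if $M>n$, and otherwise use $y=\mathbf Y_M$. They also return zero if $sL\le1$ or if $m$ is below a constant depending on $(k,d)$. By Jensen's inequality, averaging over the auxiliary randomness cannot increase the risk.

### 5.1 The contour predictor

Let $\beta=(1+1/L)/(2\rho)$ and $a=(L-(2d+2)\log L)/(2\beta)$. Theorem 4.1 is attained by
$$F(y)=\frac1{2\pi i}\int_{\beta-i\infty}^{\beta+i\infty}R_y\big((\rho\zeta)^{-1/k}\big)\,e^{a(\zeta-1)}\Big(\frac2{1+\zeta}\Big)^{d+1}\frac{d\zeta}{\zeta-1}.\tag{1}$$
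This number is real by conjugate symmetry.

### 5.2 A resampling algorithm

Evaluating $R_y$ at complex points may be expensive. For real $\zeta\ge1/\rho$, let
$$\omega(\zeta)=\frac{m^{\sqrt{1-\rho}/4}}{\pi(\zeta-1)}\Big(\frac2{1+\zeta}\Big)^{d+1}\sin\Big(\frac L4\sqrt{\rho\zeta-1}\Big).$$
Repeat the following $\lceil m\rceil$ times and average the results.

1. Draw $U$ uniformly on $(0,1)$ and set $\zeta=1/(\rho U)$.
2. Draw a $U^{1/k}$-random subset $J$ of $[M]$.
3. Record $\rho\zeta^2\omega(\zeta)\Phi(y_J)$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, this algorithm has risk at most $Cm^{-s/8}$ on $\mathcal M(N,m)$.*

The algorithm loses a constant factor in the exponent. It is still consistent whenever $sL\to\infty$.

## 6. Application to e-mail networks

For receiver sharing, a large count automatically has a large effective size.

**Corollary 6.1.** *Fix $k\ge2$, $r_0\ge1$ and $0<\gamma<1$, and let $N=N(n)\ge n$. Consider all models in which each e-mail has one sender and at most $r_0$ receivers, and the $k$-fold sharing count satisfies $\mathbb E\Phi_N\ge N^\gamma$. The minimax risk over these models tends to zero as $n\to\infty$ if and only if*
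$$N=o\big(n(\log n)^{1/k}\big).$$

*Proof.* Let $D$ be the largest number of distinct senders of one receiver. If $D<k$, then $\Phi=\Delta=0$. Otherwise $\Phi\ge\binom Dk\ge(D/k)^k$. An e-mail can belong to a witness for a $k$-set only if that set contains its sender and consists of senders of one of its receivers. Hence
$$\Delta\le r_0D^{k-1}\le r_0k^{k-1}\Phi^{1-1/k}.$$
By Jensen's inequality, $\mathbb E[\Delta_N\Phi_N]\le C(\mathbb E\Phi_N^2)^{1-1/(2k)}$. The class thus lies in $\mathcal M(N,cN^{\gamma/k})$, and Theorem 4.1 gives sufficiency.

Conversely, suppose $N\ge cn(\log n)^{1/k}$ along a subsequence. Then $s\log N$ is bounded along it. Theorem 4.2 with $m=N^\gamma$ bounds the risk away from zero. ∎

The degree and node-sharing counts of Example 2.3 have order one and load at most $r_0$. When their means are at least $N^\gamma$, Theorem 4.1 predicts them for all $N=o(n\log n)$. Counting shared receivers is therefore strictly easier than counting the pairs of senders who share them.

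## 7. Concluding remarks

Prediction of a count of order $k$ is governed by the sampling fraction raised to the power $k$. The models in Theorem 4.2 have the form $f_vf_{r\mid v}$, so they are hierarchical vertex components models in the general sense of [1]. No choice of prior can therefore extend the horizon uniformly over that family. The theorem does not exclude longer forecasts within a parametric subfamily, such as the canonical Pitman–Yor model.

We have not determined the exact logarithmic factors. Our predictors also take a lower bound on the effective size as an input, and optimal adaptation to it remains open.

## Supplementary materials

### A. Proof of the representation theorem

*Proof of Theorem 3.1(a).* We use induction on $|I|$. If $\mathcal A$ is empty or contains $\emptyset$, then $Q$ is identically one or zero. This covers $I=\emptyset$.

Otherwise, order $\mathcal A$. Call $i$ *pivotal* for $J\subset I\setminus\{i\}$ if $J$ contains no member of $\mathcal A$ but $J\cup\{i\}$ does. Differentiating in each coordinate gives the Margulis–Russo formula $-Q'(u)=\sum_i\Pr(i\text{ is pivotal})$.

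Split the pivotal event according to the first $A\ni i$ with $A\setminus\{i\}\subset J$. The piece indexed by $A$ requires that $A\setminus\{i\}\subset J$, and that $J\setminus A$ contain no member of
$$\mathcal A_{i,A}=\{B\setminus A:\ B\in\mathcal A,\ \text{and either } i\notin B\text{ or }B\text{ precedes }A\}.$$
This is a family of sets of size at most $k$ on the smaller ground set $I\setminus A$. Let $Q_{i,A}$ be its polynomial. The two requirements are independent, so
$$-Q'(u)=\sum_{A\in\mathcal A}\sum_{i\in A}u^{|A|-1}Q_{i,A}(u).$$
Substituting $u=(1-z)^{1/k}$ gives
$$\frac d{dz}Q\big((1-z)^{1/k}\big)=\frac1k\sum_{A\in\mathcal A}\sum_{i\in A}(1-z)^{-(k-|A|)/k}\,Q_{i,A}\big((1-z)^{1/k}\big).$$
In each summand the first factor has nonnegative Taylor coefficients because $|A|\le k$, and the second does by induction. Also $c_0=Q(1)\ge0$. Letting $z\uparrow1$ gives $\sum_j c_j=Q(0)$, which is one if $\emptyset\notin\mathcal A$. ∎

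*Proof of Theorem 3.1(b).* Let $\varphi_x(t)$ be the probability that $x$ is inactive in $X_t$. For $t\le T$, the network $X_t$ is distributed as a $(t/T)$-random subsample of $X_T$. Apply (a) to the witnesses in $X_T$ and average. This writes $\varphi_x(t)$ as a probability generating function evaluated at $1-t^k/T^k$.

Since $T$ is arbitrary, $\varphi_x$ is a completely monotone function of $t^k$ on $(0,\infty)$, with limit one at zero. By Bernstein's theorem, $\varphi_x(t)=\mathbb Ee^{-W_xt^k}$ for some $W_x\in[0,\infty)$. Let $\Lambda$ be the sum of the laws of the $W_x$, restricted to $(0,\infty)$. ∎

Write $R_y=\sum_xR_{y,x}$, where the polynomial $R_{y,x}(u)$ is the probability that $x$ is active in a $u$-random subsample of $y$. It vanishes unless $x$ is active in $y$.

**Lemma A.1.** *For a count of order $k$ and depth $d$, and $\operatorname{Re}\xi>1/2$,*
$$\big|R_{y,x}(\xi^{-1/k})\big|\le\Big(\frac{2|\xi|}{2\operatorname{Re}\xi-1}\Big)^d .$$

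*Proof.* Put $u=\xi^{-1/k}$ and $z=1-1/\xi$, so that $|z|<1$. Put $v=(1-|z|)^{1/k}\in(0,1]$. Then
$$1\le\kappa:=\frac{|u|^k}{v^k}=\frac1{|\xi|-|\xi-1|}=\frac{|\xi|+|\xi-1|}{2\operatorname{Re}\xi-1}\le\frac{2|\xi|}{2\operatorname{Re}\xi-1}.$$
Fix a sequence of answers leading to the decision "active". Let $U$ be the union of the returned sets, so $|U|\le kd$. These answers occur exactly when $J\supset U$ and $J$ contains none of the sets $B$ that the searches passed over. Their probability is the polynomial $u^{|U|}Q(u)$, where $Q$ belongs to the family $\{B\setminus U\}$.

Theorem 3.1(a) gives $|Q(u)|\le Q(v)$. Hence $|u^{|U|}Q(u)|\le\kappa^dv^{|U|}Q(v)$. Summing over the answer sequences gives $|R_{y,x}(u)|\le\kappa^dR_{y,x}(v)\le\kappa^d$. ∎

### B. Proofs of the upper bounds

Constants in this section depend only on $(k,d)$. The zero predictor has risk one, which suffices for both theorems if $m$ is bounded or $sL\le1$. We may therefore assume that $m$ is large, $N\ge4\ell$, and $n\ge N/L\ge m/L$.

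Fix a model in $\mathcal M(N,m)$ and put
$$S^2=\mathbb E\Phi_N^2,\qquad\mu_j=\mathbb E[\Phi_j\mid f],\qquad g(t)=e^{-t}\sum_j\mu_jt^j/j!\,.$$

**Lemma B.1.** *For all $j\ge0$,*
$$\mathbb E\Phi_j^2\le(1+2j/N)^{2\ell}S^2,\qquad\mathbb E[\Delta_j\Phi_j]\le(1+2j/N)^{2\ell}S^2/m.\tag{2}$$
*Moreover, $g(ct)\le c^\ell g(t)$ for $c\ge1$ and $t>0$, and $\mathbb E(\Phi_N-g(N))^2\le CS^2/m$. In particular, $\mathbb Eg(N)^2\le CS^2$.*

*Proof.* For $j\le N$, (2) follows from monotonicity of $\Phi$ and $\Delta$. For $j>N$, a uniform $N$-subset of $[j]$ contains any two given witnesses with probability at least $(N/2j)^{2\ell}$. Apply this to each ordered pair of active roots and use exchangeability to get the first bound. For the second, fix an index $i$ attaining $\Delta_j$. Use the $\Delta_j\Phi_j$ pairs whose first root has a witness containing $i$, and choose such a witness for that root.

A witness survives $(1/c)$-subsampling with probability at least $c^{-\ell}$. This gives $g(ct)\le c^\ell g(t)$.

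Let $D_i$ be the decrease in $\Phi_N$ when interaction $i$ is deleted. Then $D_i\le\Delta_N$ and $\sum_iD_i\le\ell\Phi_N$. Since $\Phi_N-D_i$ does not depend on $E_i$, the Efron–Stein inequality [17] gives
$$\mathbb E(\Phi_N-\mu_N)^2\le\mathbb E\sum_iD_i^2\le\ell S^2/m.$$
For $i<j$, a union bound over one witness of each root gives $0\le\mu_j-\mu_i\le\ell(j-i)\mu_j/j$. Combining this with the first part of (2), applied conditionally on $f$, yields
$$|\mu_j-\mu_N|\le\ell\,\frac{|j-N|}N\,(1+2j/N)^\ell\,\mathbb E[\Phi_N^2\mid f]^{1/2}.$$
Averaging over $j\sim\text{Poisson}(N)$ gives $\mathbb E(g(N)-\mu_N)^2\le CS^2/N\le CS^2/m$. ∎

Almost surely $\mu_j$ grows at most polynomially, so $g$ is entire. Expanding the definition of $R$ gives
$$\mathbb E[R_{X_t}(u)\mid f]=g(tu),\qquad u\in\mathbb C.\tag{3}$$
Define $G(\zeta)=g(N\zeta^{-1/k})$, which is analytic on $\operatorname{Re}\zeta>0$. For $0<\eta\le1$, apply (3) with $t=N\eta^{-1/k}$ and $u=(\zeta/\eta)^{-1/k}$. Lemmas A.1 and B.1 give
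$$|G(\zeta)|\le(2|\zeta|/\eta)^d\,g(N\eta^{-1/k})\le(2|\zeta|/\eta^2)^d\,g(N),\qquad\operatorname{Re}\zeta\ge\eta.\tag{4}$$

**Lemma B.2.** *Let $F(y)=\int R_y\,d\Omega$, where $\Omega$ is a finite complex measure with bounded support. Suppose that $h_x(y)=\int R_{y,x}\,d\Omega$ satisfies $|h_x(y)|\le H$ for all $x$ and $y$, with $H\ge1$. For independent $M\sim\mathrm{Poisson}(t_0)$,*
$$\mathbb E\big|F(\mathbf Y_M)1_{\{M\le n\}}-\Phi_N\big|^2\le\frac{CH^2S^2}m+C\,\mathbb E\Big|\int g(t_0u)\,\Omega(du)-g(N)\Big|^2 .$$

*Proof.* Split $Z=X_{2t_0}$ into $Z_J$ and $Z_{J^c}$ by fair coins. Given $f$, the halves are independent copies of $X_{t_0}$. Thus
$$\mathbb E\operatorname{Var}(F(X_{t_0})\mid f)=\tfrac12\,\mathbb E\Big|\sum_xD_x\Big|^2,\qquad D_x=h_x(Z_J)-h_x(Z_{J^c}).$$
Condition on $Z$. Each $D_x$ has mean zero, is bounded by $2H$, and vanishes if $x$ is inactive. It depends only on the coins indexed by the union of the witnesses for $x$.

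Expand each $D_x$ in the orthonormal basis of products of coin signs. A nonempty product occurs in at most $\Delta(Z)$ of these expansions. Cauchy–Schwarz and Parseval give
$$\mathbb E\Big[\big|\textstyle\sum_xD_x\big|^2\,\Big|\,Z\Big]\le\Delta(Z)\sum_x\mathbb E\big[|D_x|^2\mid Z\big]\le4H^2\Delta(Z)\Phi(Z).$$
By (2), the expected conditional variance is at most $CH^2S^2/m$.

Chernoff's bound gives $\Pr(M>n)\le e^{-n/(2L^2)}\le Cm^{-2}$. Since $|F|\le H\Phi$, (2) and Cauchy–Schwarz give
$$\mathbb E\big[|F(\mathbf Y_M)|^2;\,M>n\big]\le CH^2S^2/m.$$
Combine these two estimates with (3) and Lemma B.1. ∎

*Proof of Theorem 4.1.* We apply Lemma B.2 to (1). On the line $\zeta=\beta+i\tau$, Lemma A.1 gives $|R_{y,x}((\rho\zeta)^{-1/k})|\le(L|\zeta|)^d$. Also $|\zeta-1|\ge|1+i\tau|/L$, because $\beta\ge1+1/L$. We may therefore take
$$H=CL^{d+1}e^{a(\beta-1)}.$$
By the choice of $a$, $H^2/m\le Ce^{-2a}$.

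The conditional mean of $F(X_{t_0})$ is (1) with $G(\zeta)$ in place of the subsampling polynomial. Move the contour to $\operatorname{Re}\zeta=\eta:=1/(2+a)$. This is allowed because, by (4), the integrand is $O(|\zeta|^{-2})$ in the strip. The pole at one contributes $G(1)=g(N)$. By (4), the remaining integral has modulus at most $C(2+a)^{2d}e^{-a}g(N)$.

The risk is thus at most $C(2+a)^{4d}e^{-2a}$. Finally,
$$sL-(2d+2)s\log L-C\le a\le sL,\qquad L^s\le1+sL,$$
and the theorem follows. ∎

*Proof of Theorem 5.1.* Given $y$, each recorded value has mean
$$F(y)=\int_{1/\rho}^\infty R_y\big((\rho\zeta)^{-1/k}\big)\,\omega(\zeta)\,d\zeta$$
and modulus at most $Cm^{1/4}\Phi(y)$. Averaging $\lceil m\rceil$ values therefore adds at most $Cm^{-1/2}$ to the risk. Since $0\le R_{y,x}\le1$ on $[0,1]$, Lemma B.2 applies with $H=Cm^{1/4}$.

For the bias, apply Cauchy's formula to $G(\zeta)\Psi(\zeta)/(\zeta-1)$ on the slit half-plane $\{\operatorname{Re}\zeta>1/2\}\setminus[1/\rho,\infty)$, where
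$$\Psi(\zeta)=\exp\Big\{\frac L4\Big(\sqrt{1-\rho}-\sqrt{1-\rho\zeta}\Big)\Big\}\Big(\frac2{1+\zeta}\Big)^{d+1}.$$
The residue is $g(N)$, and large arcs are negligible by (4). The two sides of the slit together contribute $\int G(\zeta)\omega(\zeta)\,d\zeta$, which is the conditional mean of $F(X_{t_0})$.

On the vertical line,
$$\operatorname{Re}\sqrt{1-\rho\zeta}\ge\sqrt{1-\rho/2}\ge\sqrt{1-\rho}+\rho/4.$$
The bias is therefore at most $Cm^{-\rho/16}g(N)$. The risk is at most $C(m^{-1/2}+m^{-\rho/8})\le Cm^{-s/8}$. ∎

### C. Proof of the lower bound

Constants now depend only on $(k,\theta)$. Limits are taken as $m\to\infty$, uniformly over the admissible $n$ and $N$. The symbols $\rho$ and $a$ are defined afresh.

#### C.1 Bundles

Define a pattern of $k$ *links* $e_1,\dots,e_k$ as follows.

* For sharing, $e_i$ is $v_i\to r$. The *terminals* are $v_1,\dots,v_k$.
* For reach and transitive ties, $e_i$ is $v_{i-1}\to v_i$. The terminals are $v_0$ and $v_k$.

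A *bundle* consists of copies of subsets of the pattern. The copies share their terminals and are otherwise disjoint. For transitive ties a bundle also has an *anchor* $v_0\to v_2$.

Our models are supported on disjoint bundles, together with one *filler* interaction between two further elements. In a sample from such a model, $\Phi$ is the number of bundles in which all $k$ links of some copy have appeared, along with the anchor if there is one. Also $\Delta\le1$. Hence the model belongs to $\mathcal M(N,m)$ as soon as $\mathbb E\Phi_N\ge m$.

**Lemma C.1.** *There is such a model with $\mathbb E\Phi_N\ge m$ under which every predictor has risk at least $c/m$.*

*Proof.* Take $m'$ bundles, each with one full copy. Give every link and anchor probability $1/N$, and give the filler the rest.

Fix one bundle and any subset of its interactions. If the number of draws is between $(1-\theta)N/2$ and $N$, then exactly this subset of the bundle appears with probability at least some $c_0>0$, by the multinomial formula. Take $m'=\lceil m/c_0\rceil$. Then $\mathbb E\Phi_N\ge m$, and the filler has probability at least $1/2$.

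Condition on $E_1,\dots,E_n$, and let $\varphi(e)$ be the conditional mean of $\Phi_N$ given also $E_{n+1}=e$. The projections of $\Phi_N$ on the individual future draws are orthogonal. Its conditional variance is therefore at least $(N-n)\operatorname{Var}\varphi(E_{n+1})$.

For an unseen link $e$ we have $\varphi(e)-\varphi(\text{filler})\ge c_0$, since the other future draws may supply exactly the rest of its bundle. Each unseen link thus contributes at least $c_0^2/(2N)$ to $\operatorname{Var}\varphi(E_{n+1})$. On average at least $m'/4$ links are unseen. The mean squared error is thus at least $cm'$, while $\Phi_N\le m'$. ∎

#### C.2 Two mixing laws

From now on $m'=\lceil4m\rceil$.

**Lemma C.2.** *Let $1/(2L)\le\rho\le1$. There are probability measures $\nu_\pm$ on $[0,L^4]$ with the following properties, where $\Pi_\pm$ is the law of a $\mathrm{Poisson}(\rho\lambda)$ variable with $\lambda\sim\nu_\pm$.*

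1. *The total variation distance between $\Pi_+^{\otimes m'}$ and $\Pi_-^{\otimes m'}$ tends to zero.*
2. *The means of $\Pi_+$ and $\Pi_-$ differ by $O(m^{-1/2})$.*
3. *The numbers $\pi_\pm=\int(1-e^{-\lambda})\,d\nu_\pm$ are at least $1/2$, and $\delta:=|\pi_+-\pi_-|\ge cm^{-\rho}(1+\rho L)^{-5}$.*

*Proof.* Put $b=\rho/L$, $a=(\rho+b)(L+4\log L)$, and
$$\psi(\sigma)=\frac{\sigma^2}{(1+\sigma)^3}\,e^{-a/\sigma}.$$
On $\operatorname{Re}\sigma>0$ we have $|\psi|\le|1+\sigma|^{-1}$ and $|\psi'|\le(3+a)|1+\sigma|^{-1}$. By the Paley–Wiener theorem for the Hardy space $H^2$ of the half-plane, $\psi$ is the Laplace transform of a real function $w$ on $(0,\infty)$ with $\|w\|_2\le1$ and $\|\lambda w\|_2\le3+a$. Cauchy–Schwarz gives $\|w\|_1\le4+a$.

The signed measure
$$\mu(d\lambda)=\frac{e^{-b\lambda}w(\lambda)\,d\lambda-\psi(b)\delta_0(d\lambda)}{4(4+a)}$$
has total mass zero. Its positive and negative parts $\mu_\pm$ have a common mass $\alpha\le1/4$. Set $\nu_\pm=\mu_\pm+(1-\alpha)\operatorname{Exp}(b)$, where $b$ is the rate. We truncate these measures at the end.

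The generating function of $\Pi_+-\Pi_-$ is
$$\frac{\psi(b+\rho-\rho z)-\psi(b)}{4(4+a)}.$$
Let $\kappa=L/(L+1)$. For $|z|<1/\kappa$, the point $\sigma=b+\rho-\rho z$ lies in the disc with center and radius $\rho+b$. There $\operatorname{Re}(1/\sigma)>1/(2(\rho+b))$. The generating function is therefore bounded by $\varepsilon:=m^{-1/2}L^{-2}$, and Cauchy's estimate gives
$$|\Pi_+(j)-\Pi_-(j)|\le\varepsilon\kappa^j.$$
The exponential component gives $\Pi_-(j)\ge\frac34(1-\kappa)\kappa^j$. Hence
$$\chi^2(\Pi_+\|\Pi_-)\le\tfrac43\varepsilon^2(L+1)^2=o(1/m),$$
which proves the first property. The means differ by at most $\varepsilon(L+1)^2$, which proves the second.

Next, $\pi_\pm\ge3/(4(1+b))$, and
$$\delta=\frac{\psi(1+b)-\psi(b)}{4(4+a)}\ge\frac{(1/8-b^2)\,e^{-a}}{4(4+a)}.$$
The third property follows from $a\le\rho L+4\rho\log L+5$ and $L^\rho\le1+\rho L$.

Finally, $\nu_\pm((x,\infty))\le2e^{-bx}$ and $b\ge1/(2L^2)$. Replacing $\lambda$ by $\min\{\lambda,L^4\}$ changes the laws in total variation, and their means, by $o(m^{-2})$. All three properties are preserved. ∎

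#### C.3 Proof of Theorem 4.2

If $s=1/2$, Lemma C.1 suffices. If $s<1/L$, increase $n$ to $\lceil NL^{-1/k}\rceil$. This can only reduce the minimax risk, and the claimed bound for the new $n$ is at least a positive constant. So assume $1/L\le s<1/2$.

Put
$$p(t)=1-e^{-t/(LN)},\qquad t_1=n(1+1/L),\qquad p=p(t_1),\qquad P=p(N).$$
Then $\rho:=(p/P)^k=s(1+O(1/L))$. Take $\nu_\pm$ from Lemma C.2, so that
$$\delta\ge c\,m^{-s}(1+sL)^{-5}.\tag{5}$$

**The two models.** Build $m'$ bundles independently. For each, draw $\lambda\sim\nu_\pm$. For each nonempty $B\subset[k]$, include an independent Poisson number of copies of $\{e_i:i\in B\}$, with mean
$$\gamma_B=P^{-k}\Big[\lambda\,(p-1)^{k-|B|}+L^4\,1_{\{B\ne[k]\}}\Big]\ge0 .$$
Give each link weight $1/(LN)$ and each anchor weight $L^2/N$. Let $V$ be the sum of these weights. In both models give the filler weight $1-\mathbb E_-V$. Let $W$ be the total weight, and obtain $f$ by dividing the weights by $W$.

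The weight of one bundle has root mean square $O(L^{k+3}/N)$. Since $N\ge mL^{k+5}$,
$$\mathbb E_\pm V=o(1),\qquad\operatorname{Var}_\pm V=o(1/m).\tag{6}$$
In particular the filler has positive weight. Let each interaction recur as an independent Poisson process with rate equal to its weight. In order of arrival, the interactions are independent draws from $f$.

**Incomplete copies carry no information.** Fix a bundle and condition on its $\lambda$. For nonempty $A\subset[k]$, count the copies in which exactly the links indexed by $A$ have appeared by time $t_1$. These counts are independent Poisson variables with means
$$p^{|A|}\sum_{B\supset A}(1-p)^{|B|-|A|}\gamma_B .$$
For $A=[k]$ the mean is $\rho\lambda$. For $A\ne[k]$, the coefficient of $\lambda$ is
$$P^{-k}p^{|A|}\big((1-p)+(p-1)\big)^{k-|A|}=0 .$$
So only the number of complete copies depends on $\lambda$.

The multiplicities of the observed links are independent zero-truncated Poisson variables with a fixed parameter. The anchor and filler counts are independent of these and have fixed laws. Given all counts, the order of arrival is uniform. Thus the network at time $t_1$, up to relabeling, is obtained from a sample of $\Pi_\pm^{\otimes m'}$ by the same Markov kernel in both models. By Lemma C.2, its two laws are at total variation distance $o(1)$.

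**Fixed sample sizes.** By the preceding calculation and the second property in Lemma C.2, the expected numbers of distinct links seen by time $t_1$ differ between the models by $O(\sqrt m)$. Each link is seen with probability $p$, and $pLN\ge cn\ge cN/L$. Therefore
$$|\mathbb E_+V-\mathbb E_-V|\le\frac{C\sqrt m}{pLN}=o(m^{-1/2}).$$
Together with (6), this gives $W=1+o_{\Pr}(m^{-1/2})$ in both models.

Since $n/m\to\infty$, the $n$th and $N$th arrivals occur at times $n(1+o_{\Pr}(m^{-1/2}))$ and $N(1+o_{\Pr}(m^{-1/2}))$. The $n$th arrival thus precedes $t_1$ with probability tending to one. Hence the two laws of $\mathbf Y_n$ are also at total variation distance $o(1)$.

**The targets are separated.** The number of bundles with a complete copy at time $t$ is binomial, with $m'$ trials and success probability
$$\int\big(1-e^{-\lambda(p(t)/P)^k}\big)\,d\nu_\pm .$$
At the two times $N(1-m^{-1/2})$ and $N(1+m^{-1/2})$, this probability is $\pi_\pm+O(m^{-1/2})$, because $xe^{-x}\le1$. With probability tending to one, the $N$th arrival falls between these times and all anchors appear before time $N/2$.

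Monotonicity and Chebyshev's inequality now give a constant $C_1$ such that, in each model,
$$\Pr\big(|\Phi_N-m'\pi_\pm|\le C_1\sqrt m\big)\ge0.9 .\tag{7}$$
In particular $\mathbb E_\pm\Phi_N\ge m$, so both models belong to the required class.

Suppose that $\delta m'\ge4C_1\sqrt m$. Any predictor defines a test between the models, by choosing the nearer of $m'\pi_+$ and $m'\pi_-$. In one of the models this test errs with probability at least $1/2-o(1)$. By (7), the predictor then misses $\Phi_N$ by at least $\delta m'/4$ with probability at least $1/3$. Since $\Phi_N\le m'$, its risk is at least $\delta^2/48$.

If instead $\delta m'<4C_1\sqrt m$, then $\delta^2\le C/m$, and Lemma C.1 gives risk at least $c\delta^2$. In either case (5) completes the proof. ∎

## References

1. W. Dempsey, B. Oselio and A. Hero. Hierarchical network models for structured exchangeable interaction processes. arXiv:1901.09982.
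2. H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.* 113, 2018.
3. D. Cai, T. Campbell and T. Broderick. Edge-exchangeable graphs and sparsity. *NIPS*, 2016.
4. S. Janson. On edge exchangeable random graphs. *J. Stat. Phys.* 173, 2018.
5. I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.
6. A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci.* 113, 2016.
7. G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.
8. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
9. E. Eriksson. The unseen species problem revisited. arXiv:2602.08769.
10. Y. Hao and P. Li. Optimal prediction of the number of unseen species with multiplicity. *NeurIPS*, 2020.
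11. A. Raghunathan, G. Valiant and J. Zou. Estimating the unseen from multiple populations. arXiv:1707.03854.
12. Z. Naulet, D. M. Roy, E. Sharma and V. Veitch. Bootstrap estimators for the tail-index and for the count statistics of graphex processes. arXiv:1712.01745.
13. J. M. Klusowski and Y. Wu. Counting motifs with graph sampling. *COLT*, 2018.
14. Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
15. R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 1983.
16. A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.* 4, 2007.
17. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
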